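# A SHORT PROOF OF THE BLANCHARD–THOMPSON CONDITION IN COMPRESSED SENSING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Blanchard and Thompson gave a family of conditions on asymmetric restricted isometry constants under which ℓ¹-minimization recovers every $k$-sparse vector from exact measurements. The family has two parameters, with $\alpha k$ and $\beta k$ positive integers and $2\alpha\le\beta\le4\alpha$. We give a short, self-contained proof which needs only $\beta\le 4\alpha$. It replaces the partition into blocks and the Shifting Inequality with one Gram matrix estimate and the scalar inequality $|t|\le 1+t^2/4$. Their lower bound on the Gaussian phase transition then follows from published bounds on the constants.

## 1. INTRODUCTION

The restricted isometry property (RIP) controls a matrix on sparse vectors, while the error made by a decoder in compressed sensing need not be sparse. The usual remedy is to break the error into sparse pieces, and most of the work in a recovery proof goes into choosing and estimating those pieces. In this article we prove the main theorem of Blanchard and Thompson [3, Thm. 2.2] without breaking up the tail of the error. We look instead at the correlations between the columns of the matrix and the image of the head of the error. Few of these can be large, and an elementary inequality accounts for the ones that are.

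### 1.1 Exact Recovery and the Asymmetric RIP

Let $A$ be a real $n\times N$ matrix and let $1\le k\le N$. A vector is *$k$-sparse* if at most $k$ of its entries are nonzero. Given $y=Ax$ for a $k$-sparse $x\in\mathbb R^N$, the ℓ¹ decoder solves

$$\min_{z\in\mathbb R^N}\|z\|_1\quad\text{subject to}\quad Az=y. \tag{1}$$

Following [3], we write $\mathit{StrongEquiv}(A,\ell^1)$ for the property that every $k$-sparse $x$ is the unique solution of (1) with $y=Ax$. As in [3], we treat only exactly sparse signals and noiseless measurements.

**Definition 1.1** (Asymmetric RIP, or ARIP [1, 9]). *For a positive integer $s$, let $L(s)=L(s,n,N)$ and $U(s)=U(s,n,N)$ be the least nonnegative numbers such that every $s$-sparse $v$ satisfies*

$$(1-L(s))\|v\|_2^2\le\|Av\|_2^2\le(1+U(s))\|v\|_2^2. \tag{2}$$

For an index set $I$, the vector $v_I$ agrees with $v$ on $I$ and vanishes elsewhere. "Largest" always refers to absolute value, with ties broken arbitrarily.

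### 1.2 Earlier Proofs of RIP Conditions

Candès and Tao [9] proved recovery by constructing a dual certificate. They noticed that certain correlations are small outside an exceptional set of bounded size, and they removed this set by an infinite iteration. Candès, Romberg, and Tao [8] worked directly with the error, sorting its entries and cutting them into blocks.

Cai, Wang, and Xu refined the block method in two ways. In [5] they split each block in two and introduced the Shifting Inequality. This is the argument that [3] carries over to the ARIP. In [4, Prop. 1] they proved that

$$\|v\|_2\le\frac{\|v\|_1}{\sqrt b}+\frac{\sqrt b}{4}\Big(\max_i|v_i|-\min_i|v_i|\Big),\qquad v\in\mathbb R^b. \tag{3}$$

Applying (3) to each block and telescoping gives the shortest earlier route to the theorem of [3] that we know. Cai and Zhang [6, 7] later replaced the blocks by convex combinations of sparse vectors, and obtained sharp conditions of other forms.

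Our proof combines two of these ideas. The exceptional set of large correlations comes from [9]. From [4, 5] comes the device of moving extra entries of the error into its head, so that their ℓ¹ mass can absorb a loss elsewhere. The contribution here is that $|t|\le1+t^2/4$ lets this mass pay for the exceptional set directly. Neither an iteration nor a decomposition of the tail is then needed.

### 1.3 Gaussian Matrices and Phase Transitions

A matrix from the *Gaussian ensemble* has independent $\mathcal N(0,1/n)$ entries. In the *proportional-growth asymptotic*, $n\to\infty$ with $n/N\to\delta$ and $k/n\to\rho$, where $\delta,\rho\in(0,1)$.

Let $H(p)=-p\log p-(1-p)\log(1-p)$, and set

$$\begin{aligned}
\psi_{\min}(\lambda,\rho)&=H(\rho)+\tfrac12\big[(1-\rho)\log\lambda+1-\rho+\rho\log\rho-\lambda\big],\\
\psi_{\max}(\lambda,\rho)&=\tfrac12\big[(1+\rho)\log\lambda+1+\rho-\rho\log\rho-\lambda\big].
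\end{aligned}$$

Let $\lambda^{\min}(\delta,\rho)\le1-\rho$ and $\lambda^{\max}(\delta,\rho)\ge1+\rho$ be the roots of $\delta\psi(\lambda,\rho)+H(\delta\rho)=0$ for $\psi=\psi_{\min}$ and $\psi=\psi_{\max}$, respectively. Define

$$\mathcal L(\delta,\rho)=1-\lambda^{\min}(\delta,\rho),\qquad \mathcal U(\delta,\rho)=\min_{\nu\in[\rho,1]}\lambda^{\max}(\delta,\nu)-1 .$$

**Theorem 1.2** (Blanchard, Cartis, Tanner [1, Sec. 2]). *For the Gaussian ensemble in the proportional-growth asymptotic, and for each $\varepsilon>0$, the inequalities*

$$L(k)<\mathcal L(\delta,\rho)+\varepsilon,\qquad U(k)<\mathcal U(\delta,\rho)+\varepsilon$$

*hold with probability tending to 1. Moreover, $\mathcal L$ is strictly increasing in $\rho$ and $\mathcal U$ is nondecreasing in $\rho$.*

This result is used only for the Gaussian consequence, Theorem 2.5. The proof of the main theorem relies on no outside result.

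## 2. THE ARIP CONDITION FOR STRONG ℓ¹/ℓ⁰ EQUIVALENCE

**Definition 2.1** ([3, Def. 2.1]). *For $\alpha,\beta\in\frac1k\mathbb N^+$, set*

$$\Omega:=\frac{L((1+\alpha+\beta)k)+U((1+\alpha+\beta)k)}{2},\qquad
\mu^{cwx}_{\alpha,\beta}(k,n,N):=L((1+\alpha)k)+\frac{\Omega}{\sqrt\beta}.$$

The following is [3, Thm. 2.2], with its hypothesis $2\alpha\le\beta$ omitted.

**Theorem 2.2.** *Let $\alpha,\beta\in\frac1k\mathbb N^+$ with $\beta\le4\alpha$. If $\mu^{cwx}_{\alpha,\beta}(k,n,N)<1$, then $\mathit{StrongEquiv}(A,\ell^1)$ holds for $k$-sparse vectors.*

*Proof.* Write $L=L((1+\alpha)k)$, so that the hypothesis reads $\Omega<\sqrt\beta\,(1-L)$. Let $x$ be supported on a set $T$ of size $k$, and let $h\ne0$ satisfy $Ah=0$. Since $\|x+h\|_1-\|x\|_1\ge\|h_{T^c}\|_1-\|h_T\|_1$, it suffices to show that $\|h_T\|_1<\|h_{T^c}\|_1$.

As $L<1$, the vector $h$ has more than $(1+\alpha)k$ nonzero entries. Let $S$ consist of $T$ and the indices of the $\alpha k$ largest entries of $h$ outside $T$. Then $h_S\neq0$ and $m:=\max_{i\notin S}|h_i|>0$. Scale $h$ so that $(1-L)\|h_S\|_2=\sqrt k$. Put

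$$g=A^{\mathsf T}Ah_S,$$

and let $B$ index the $\beta k$ largest entries of $g$ outside $S$ (all of them, if there are fewer).

By (2), the Gram matrix $G$ of the columns in $S\cup B$ has its eigenvalues in an interval of length $2\Omega$. If $c$ is the midpoint, then $G-cI$ has operator norm at most $\Omega$. Since $h_S$ vanishes on $B$, the vectors $g$ and $(G-cI)h_S$ agree on $B$. Hence

$$\|g_B\|_2\le\Omega\|h_S\|_2<\sqrt{\beta k}. \tag{4}$$

For $i\notin S\cup B$ we have $|g_i|\le1$, since otherwise $B$ would index $\beta k$ entries of magnitude above 1, contrary to (4). For $i\in B$ we use $|g_i|\le1+g_i^2/4$. As $\langle g,h\rangle=\langle Ah_S,Ah\rangle=0$, we obtain

$$\begin{aligned}
\|h_T\|_1\le\sqrt k\,\|h_S\|_2&=(1-L)\|h_S\|_2^2\le\|Ah_S\|_2^2=-\sum_{i\notin S}g_ih_i\\
&\le\|h_{S^c}\|_1+\frac m4\|g_B\|_2^2<\|h_{S^c}\|_1+\alpha k\,m\le\|h_{T^c}\|_1 .
\end{aligned} \tag{5}$$

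The strict inequality is (4) together with $\beta\le4\alpha$. The last inequality holds because each of the $\alpha k$ entries of $h$ in $S\setminus T$ has magnitude at least $m$. ∎

**Remark 2.3.** Let $\theta$ be the restricted orthogonality constant of [9]: the least number with $|\langle Au,Av\rangle|\le\theta\|u\|_2\|v\|_2$ for all disjointly supported $u$ and $v$ that are $(1+\alpha)k$-sparse and $\beta k$-sparse, respectively. Then

$$\|g_B\|_2^2=\langle Ah_S,Ag_B\rangle\le\theta\|h_S\|_2\|g_B\|_2 .$$

The constant $\Omega$ entered the proof only through (4), so Theorem 2.2 also holds with $\theta$ in place of $\Omega$. This covers the noiseless result of [5] as well.

We now pass to the Gaussian ensemble and recover [3, Thm. 2.6].

**Definition 2.4** ([3, Def. 2.5]). *For real $\alpha,\beta>0$, $\delta\in(0,1)$ and $0<\rho<1/(1+\alpha+\beta)$, set*

$$\mu^{cwx}_{\alpha,\beta}(\delta,\rho):=\mathcal L(\delta,(1+\alpha)\rho)+\frac{\mathcal L(\delta,(1+\alpha+\beta)\rho)+\mathcal U(\delta,(1+\alpha+\beta)\rho)}{2\sqrt\beta}.$$

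*Let $\rho_S^{cwx}(\delta;\alpha,\beta)$ denote the value of $\rho$ at which this function equals 1.*

**Theorem 2.5.** *Fix real numbers $\alpha,\beta$ with $0<\beta\le4\alpha$, and draw $A$ from the Gaussian ensemble. In the proportional-growth asymptotic with $\rho<\rho_S^{cwx}(\delta;\alpha,\beta)$,*

$$\mathrm{Prob}\big(\mathit{StrongEquiv}(A,\ell^1)\big)\to1 .$$

*Proof.* The monotonicity in Theorem 1.2 gives $\mu^{cwx}_{\alpha,\beta}(\delta,\rho)<1$. Put $\alpha_k=\lceil\alpha k\rceil/k$ and $\beta_k=\lfloor\beta k\rfloor/k$. For large $k$ these lie in $\frac1k\mathbb N^+$ and satisfy $\beta_k\le4\alpha_k$. They converge to $\alpha$ and $\beta$.

Apply Theorem 1.2, with $\varepsilon$ sufficiently small, at the support sizes $(1+\alpha_k)k$ and $(1+\alpha_k+\beta_k)k$. It shows that $\mu^{cwx}_{\alpha_k,\beta_k}(k,n,N)<1$ with probability tending to 1. On this event Theorem 2.2 applies. ∎

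The choice $\alpha=1$, $\beta=4$ gives the curve $\rho_S^{cwx}(\delta;4)$ recommended in [3].

## 3. COMPARING THE PROOFS

The reduction to $\|h_T\|_1<\|h_{T^c}\|_1$ is the standard null space argument [10, Ch. 4]. Testing $Ah=0$ against $Ah_S$ is also the starting point in [3, 4, 5], and centering the spectrum of $G$ is the usual way to obtain the constant $\Omega$ (see [2]). The methods differ in how they bound $\langle Ah_S,Ah_{S^c}\rangle$, which is the substance of the theorem.

| Method | Treatment of the tail $h_{S^c}$ | Auxiliary result needed | Restricted orthogonality is applied |
|---|---|---|---|
| Shifting [3, 5] | sorted, cut into blocks, each block split in two | the Shifting Inequality | to every block |
| Norm inequality [4] | sorted, cut into blocks, errors telescoped | inequality (3), proved in [4] by an extremal argument | to every block |
| Convex decomposition [6, 7] | written as an average of sparse vectors | a decomposition lemma, proved in [7] by induction on the support | to every vector in the average |
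| This article | left whole | $(\lvert t\rvert-2)^2\ge0$ | once, in (4) |

In the first three methods the auxiliary result needs a proof of its own, followed by an estimate that reassembles the pieces. Here both tasks are done by the second line of (5). That line also explains the restriction on the parameters: the large correlations cost less than $\beta km/4$, while the entries of $h$ in $S\setminus T$ supply at least $\alpha km$.

The other restriction in [3], $2\alpha\le\beta$, is there to meet a hypothesis of the Shifting Inequality, and so it does not arise here. We do not claim the wider range as a new recovery guarantee, since it can also be read off from the block estimate in the proof of [4, Thm. 1]. What the present argument offers is a shorter proof of the full theorem.

## REFERENCES

[1] J. D. Blanchard, C. Cartis, and J. Tanner. Compressed sensing: How sharp is the restricted isometry property? *SIAM Review*, 53(1):105–125, 2011. arXiv:1004.5026.

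[2] J. D. Blanchard, C. Cartis, J. Tanner, and A. Thompson. Phase transitions for greedy sparse approximation algorithms. *Appl. Comput. Harmon. Anal.*, 30(2):188–203, 2011.

[3] J. D. Blanchard and A. Thompson. Pushing the RIP phase transition in compressed sensing. In *Proc. European Signal Processing Conference*, 2010.

[4] T. T. Cai, L. Wang, and G. Xu. New bounds for restricted isometry constants. *IEEE Trans. Inform. Theory*, 56(9):4388–4394, 2010. arXiv:0911.1564.

[5] T. T. Cai, L. Wang, and G. Xu. Shifting inequality and recovery of sparse signals. *IEEE Trans. Signal Process.*, 58(3):1300–1308, 2010.

[6] T. T. Cai and A. Zhang. Compressed sensing and affine rank minimization under restricted isometry. *IEEE Trans. Signal Process.*, 61(13):3279–3290, 2013. arXiv:1304.3531.

[7] T. T. Cai and A. Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Trans. Inform. Theory*, 60(1):122–132, 2014. arXiv:1306.1154.

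[8] E. J. Candès, J. K. Romberg, and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.*, 59(8):1207–1223, 2006.

[9] E. J. Candès and T. Tao. Decoding by linear programming. *IEEE Trans. Inform. Theory*, 51(12):4203–4215, 2005.

[10] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
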